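# Optimal Switching Signals and Sharp Dwell-Time Limits for Daisy-Chained Feature Tracking Under Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a deputy spacecraft can localize itself by chaining monocular observations of features on a chief satellite. The attitude is known, the disturbance and feature positions are uncertain, velocity and bearing measurements carry white noise, and lost features are not recognized again. All results concern the leading term of the mean-square error as the noise tends to zero.

If at most $N$ features are tracked at once, each for at most $\tau$ seconds and from a given minimum distance, then the error grows at least linearly in time for every observer, controller, and adaptive switching law. The least possible rate is found in closed form. Evenly staggered switching attains it during station keeping, and for $N\ge2$ it is proportional to $\tau^{-2}$ when the camera dominates the velocity sensor. On a circular inspection path, with short dwell times and a dominant camera, the least rate is instead proportional to $\tau^{-4}$, again with a sharp constant. For prescribed signals with unrestricted dwell times, an integral condition is shown to be necessary for bounded error in every scene and sufficient in the station-keeping scene.

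## I. Introduction

A spacecraft that inspects a satellite without GPS navigates by features that do not stay in view. Changes in lighting and viewpoint end each track, and the onboard processor follows only a few features at a time. Position information therefore has to be handed from old features to new ones.

Switched systems theory gives sufficient dwell-time conditions for image-based observers [2]. Ogri et al. [1] apply this approach to satellite inspection. Their Corollary 1 shows that each feature improves the error bound of its predecessor after a dwell time that is logarithmic in the required accuracy. Their position estimate uses the exact velocity and the offset of each feature from the goal. Localization with an uncertain velocity is left open, with loop closure proposed as a remedy. A sufficient condition for one observer does not reveal whether a better observer, trajectory, or switching signal could do without that remedy.

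Closed-form covariances are known for simultaneous localization and mapping with a fixed set of continuously observed landmarks [3], [4]. Error growth is also understood when a sequence of relative pose measurements is given [5]. These analyses do not optimize over the times at which features are replaced. Feature selection [6] and sensor scheduling [7] do optimize such choices, but numerically and over finite horizons.

The qualitative effects are familiar. Long tracks reduce drift in experiments [8], and monocular scale is known to drift [9]. Staggered landmark placement helps in simulation [10], and partial replacement is a classical device in survey sampling [11]. These works do not identify the best achievable drift over all switching signals.

This paper gives converses to the dwell-time condition of [1] for noisy velocity, uncertain features, and no loop closure, in the small-noise limit. Theorem 1 finds the exact minimum drift rate and an optimal switching signal. Theorem 2 shows that, along a closed path, scale error turns into position drift and changes the dwell-time exponent. Theorem 3 characterizes the prescribed signals for which bounded error is possible. The proofs use the classical duality between potentials and flows, as applied to estimation in [12]. The main new ingredient is Lemma 3, which reduces the optimization over all signals to one inequality per feature.

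## II. Problem Formulation

### A. Relative Dynamics

The position $p\in\mathbb R^3$ of the deputy in Hill's frame obeys the Clohessy–Wiltshire equations

$$\ddot p=A_1p+A_2\dot p+u+w,\qquad t\in[0,T],\tag{1}$$

where $A_1=\operatorname{diag}(3n^2,0,-n^2)$, $A_2\dot p=2n(\dot p_2,-\dot p_1,0)^\top$, $n>0$ is the mean motion, $u$ is the commanded acceleration, and $w$ is an unknown disturbance. The initial state is known.

Let $\bar p$ solve (1) with the same $u$ and with $w=0$. The deputy can compute $\bar p$. The deviation $\xi=p-\bar p$ depends only on $w$.

### B. Measurement Model

A *scene* is a finite list of nominal feature positions $\bar z_i$. The true positions are $z_i=\bar z_i+\zeta_i$. Feature $i$ is tracked on one, possibly empty, interval $I_i=[t_i^a,t_i^u)\subset[0,T)$, with length $L_i$ and midpoint $m_i$. A point that is acquired again counts as a new feature, so there is no loop closure. The family $\{I_i\}$ is the *switching signal*.

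Write $b(x)=x/|x|$. After the predicted values are subtracted, the velocity and bearing measurements are

$$
\begin{aligned}
dY_0&=\dot\xi\,dt+\varepsilon\sqrt q\,dB_0,\\
dY_i&=\mathbf 1_{I_i}(t)\big[b(p-z_i)-b(\bar p-\bar z_i)\big]dt+\varepsilon\sigma\,dB_i,
\end{aligned}\tag{2}
$$

where $q,\sigma>0$ and the $B_i$ are independent standard Brownian motions in $\mathbb R^3$.

For each $\varepsilon$, a *strategy* selects the control and the switching signal as causal functionals of $Y$ and returns an estimate $\hat p$ of $p(T)$. The first two assumptions are imposed for every measurement record.

**Assumption 1.** At most $N$ features are tracked at any time, and $r_i(t):=|\bar p(t)-\bar z_i|\ge r>0$ on $I_i$.

**Assumption 2.** Every dwell time satisfies $L_i\le\tau$.

**Assumption 3.** The unknowns satisfy $\|w\|_\infty\le\varepsilon^{2/3}$ and $|\zeta_i|\le\varepsilon^{2/3}$.

**Remark 1.** Assumption 3 describes prior knowledge that is much coarser than the sensor noise but fine enough for linearization. The lower bounds remain true for any larger uncertainty set, including one of fixed size. They also remain true under additional field-of-view, illumination, fuel, or safety constraints.

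### C. Localization Objective

For a unit vector $e$, the *risk* of a strategy is

$$R_T=\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\sup_{w,\zeta}\ \mathbb E\big[(e\cdot(p(T)-\hat p))^2\big],\tag{3}$$

with the supremum taken under Assumption 3. This is also the risk for the position relative to a known goal. In statements about $T\to\infty$, the limit in $\varepsilon$ is taken first, and the scene and strategy may depend on $T$.

Throughout, $\nu=\sigma r$ and $h=\tau/N$. The *staggered signal* is the restriction to $[0,T)$ of the intervals $[ih,ih+\tau)$, $i\in\mathbb Z$. In a *station-keeping scene*, $\bar p$ is constant and every nominal line of sight has length $r$ and is orthogonal to $e$. Such a scene can fit in an arbitrarily narrow field of view.

## III. Information Bounds and Observer Design

Let $\Pi_i(t)$ be the orthogonal projection onto the plane normal to $\bar p(t)-\bar z_i$. The bracket in (2) equals

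$$\Pi_i(\xi-\zeta_i)/r_i+O(|\xi-\zeta_i|^2).\tag{4}$$

A *test pair* consists of a function $\xi\in H^1([0,T];\mathbb R^3)$ with $\xi(0)=0$ and a list of vectors $\zeta=(\zeta_i)$. Its information is

$$J(\xi,\zeta)=\frac1q\int_0^T|\dot\xi|^2dt+\sum_i\int_{I_i}\frac{|\Pi_i(\xi-\zeta_i)|^2}{\sigma^2r_i^2}\,dt.\tag{5}$$

The first lemma adapts the Gaussian-prior argument of local asymptotic minimax theory [13]. The test pair may depend on the realized switching signal, which is how adaptive strategies are covered.

**Lemma 1.** *Fix $T$, a scene, and a strategy satisfying Assumption 1. Suppose that there are $X,E,B>0$ such that every path $\bar p$ and signal that the strategy can produce admit a test pair with*

$$e\cdot\xi(T)=X,\qquad J(\xi,\zeta)\le E+o(1),\qquad \|\dot\xi\|_2+|\zeta|\le B,$$

*where $o(1)$ is uniform as $\varepsilon\to0$. Then $R_T\ge X^2/E$.*

*Proof.* Project each component of $\dot\xi$ onto the span of $\sin(l\pi t/T)$, $1\le l\le k$. This does not increase $\|\dot\xi\|_2$. The indicators $\mathbf 1_{[0,t]}$ form a compact subset of $L^2$, so the change in $\xi$ tends to zero in the supremum norm as $k\to\infty$, uniformly over the given pairs. The projected function is smooth and has $\xi(0)=\dot\xi(0)=0$. It is therefore generated by a bounded disturbance.

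Let $\theta$ be linear coordinates on the finite-dimensional space of such pairs, and put $\ell(\theta)=e\cdot\xi_\theta(T)$. Fix $0<V<X^2/E$. For sufficiently large $k$ and $\Lambda$, and all small $\varepsilon$, every realized form $J$ satisfies

$$\sup_{\theta\ne0}\frac{\ell(\theta)^2}{J(\theta)+|\theta|^2/\Lambda}\ge V.\tag{6}$$

Draw $\theta\sim\mathcal N(0,\Lambda I)$, and let the true deviations be $\varepsilon(\xi_\theta,\zeta_\theta)$. Let $\mathbb Q$ be the joint law of $(\theta,Y)$ when the remainder in (4) is omitted. By Girsanov's formula, the likelihood is proportional to $\exp(\theta\cdot S-J(\theta)/2)$, where the vector $S$ and the form $J$ are functions of $Y$ alone.

The posterior of $\ell(\theta)$ is thus Gaussian, and its variance is the left side of (6). Among intervals of a given length, the one centered at the mean has the greatest Gaussian probability. Since $\bar p(T)$ is a function of $Y$, the normalized error $\mathcal E=e\cdot(p(T)-\hat p)/\varepsilon$ satisfies

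$$\mathbb E_{\mathbb Q}\min(\mathcal E^2,H)\ge\mathbb E\min(V\mathcal G^2,H)\tag{7}$$

for every $H>0$, where $\mathcal G$ is standard normal.

Define $\mathbb P$ by using the exact model when the drawn deviations satisfy Assumption 3, and the linear model otherwise. The first event has probability tending to one. The drifts of the two models differ by $O(\varepsilon^2|\theta|^2)$, and the noise has size $\varepsilon$. Their relative entropy is therefore $O(\varepsilon^2)$.

By Pinsker's inequality, (7) holds under $\mathbb P$ up to $o(1)$. Hence $R_T\ge\mathbb E\min(V\mathcal G^2,H)$. Let $H\to\infty$ and $V\to X^2/E$. ∎

The matching upper bounds come from the following linear observers.

**Lemma 2.** *Fix the control and the switching signal. Let $F_i:\mathbb R\to\mathbb R^3$ be Lipschitz, vanish outside $I_i$, and satisfy $\Pi_i\dot F_i=\dot F_i$. Then the observer*

$$e\cdot\hat p=e\cdot\bar p(T)+\int_0^T\Big(e-\sum_iF_i\Big)\cdot dY_0-\sum_i\int_{I_i}r_i\dot F_i\cdot dY_i\tag{8}$$

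*has risk*

$$R_T=q\int_0^T\Big|e-\sum_iF_i\Big|^2dt+\sigma^2\sum_i\int_{I_i}r_i^2|\dot F_i|^2dt.\tag{9}$$

*Proof.* Integration by parts gives $\int F_i\cdot\dot\xi=-\int\dot F_i\cdot\Pi_i(\xi-\zeta_i)$. By (4) and Assumption 3, the bias of (8) is $O(\varepsilon^{4/3})=o(\varepsilon)$. Its variance is $\varepsilon^2$ times the right side of (9). ∎

## IV. The Optimal Switching Signal

### A. An Inequality for Individual Features

Every signal satisfying Assumptions 1 and 2 can be put in a convenient form. Divide $[0,T)$ into *cells* at the switching times, and subdivide any cell longer than $\tau$. On each cell, add fictitious features, tracked on that cell alone, until exactly $N$ are present. These features will only add nonnegative terms to upper bounds for $J$.

At least one interval now starts at the left endpoint of each cell. Assign the cell to one such interval. Let $g_i$ be the length of the cell assigned to $I_i$, with $g_i=0$ if there is none. Then

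$$0\le g_i\le L_i\le\tau,\qquad\sum_iL_i=NT,\qquad\sum_ig_i=T.\tag{10}$$

Long tracks and short cells will both turn out to reduce drift, but shorter cells require more frequent replacement. The next lemma resolves this conflict.

**Lemma 3.** *Let $0\le g\le L\le\tau$.*

*(a) Let $G(g)=Ng^3\gamma(g)$ be convex, where $\gamma$ is differentiable, $0\le\gamma\le1$, and $g^2(1-\gamma(g))$ is nondecreasing. Put $\alpha=G'(h)$ and $c=h\alpha-G(h)$. For every integer $N\ge1$,*

$$L^3-G(g)\le(\tau^2+c/\tau)L-\alpha g.\tag{11}$$

*(b) For every integer $N\ge2$,*

$$L^5-Ng^5\le\tau^4\big[(1+4N^{-4})L-5N^{-3}g\big].\tag{12}$$

*Both are equalities at $(L,g)=(\tau,h)$.*

*Proof.* Rescale so that $\tau=1$ and $h=1/N$. The equalities follow by substitution.

(a) The concave function $\alpha g-G(g)$ is nondecreasing on $[0,h]$ and attains its maximum $c$ at $h$. For $L\le h$, it therefore suffices to take $g=L$ and prove

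$$L^2(1-N\gamma(L))+\alpha-c\le1.\tag{13}$$

The first term is at most $L^2(1-\gamma(L))\le h^2(1-\gamma(h))$. The monotonicity hypothesis also gives $h\gamma'(h)\le2(1-\gamma(h))$, so

$$\alpha=h\big(3\gamma(h)+h\gamma'(h)\big)\le h(2+\gamma(h))\le3h.$$

Since $\alpha-c=(1-h)\alpha+h^2\gamma(h)$, the left side of (13) is at most

$$h^2+3h(1-h)=1-(1-h)(1-2h).$$

This is at most one, because $h=1$ or $h\le1/2$.

For $h\le L\le1$, it suffices to prove $L^3+c-(1+c)L\le0$. The left side is convex, is nonpositive at $h$ by the first case, and vanishes at $1$.

(b) The function $5h^3g-Ng^5$ increases on $[0,h]$ and attains its maximum $4h^4$ at $h$. For $L\le h$,

$$L^5+5h^3g-Ng^5\le(1-N)L^5+5h^3L\le L.$$

For $L\ge h$, apply the same convexity argument to $L^5+4h^4-(1+4h^4)L$. ∎

### B. The Exact Minimum Drift Rate

Define

$$a=\frac{\tau}{2\nu}\sqrt{\frac qN},\qquad\boxed{D_*=\frac{q}{a\coth a+(N^2-1)a^2/3}.}\tag{14}$$

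**Theorem 1.** *Under Assumptions 1–3, for every $N\ge1$, horizon $T$, direction $e$, scene, and strategy,*

$$R_T\ge D_*T.$$

*In a station-keeping scene with the staggered signal, an observer of the form (8) has $R_T=D_*T+O(1)$ as $T\to\infty$.*

*Proof. Lower bound.* Put $\kappa=\sqrt{Nq}/\nu$, so that $a=\kappa h/2$. With $\eta=\kappa g/2$, define

$$\gamma(g)=1-\frac{3(\eta\coth\eta-1)}{\eta^2}=\sum_{l\ge1}\frac6{\pi^2l^2}\,\frac{\eta^2}{\eta^2+\pi^2l^2}.$$

The series follows from the partial fraction expansion of $\coth$, and it shows that $0\le\gamma<1$. The function $g^2(1-\gamma)$ is proportional to $\eta\coth\eta-1$, which increases.

The derivative of $\eta^5/(\eta^2+\pi^2l^2)$ is $\eta^2y(5-2y)$, where $y=\eta^2/(\eta^2+\pi^2l^2)\in[0,1)$. This derivative increases with $\eta$. Thus $G(g)=Ng^3\gamma(g)$ is convex, and Lemma 3(a) applies.

Take any realized signal, completed as in (10). On a cell $Q$ with length $g$ and midpoint $m$, set

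$$x(t)=m+\frac g2\,\frac{\sinh\kappa(t-m)}{\sinh(\kappa g/2)}.\tag{15}$$

Then $x(t)=t$ at all cell endpoints, so $x\in H^1$, $x(0)=0$, and $x(T)=T$. Use the test pair $\xi=xe$, $\zeta_i=m_ie$, with $\zeta_i=0$ for unused features.

Both $x-m$ and $t-m$ have integral zero on $Q$. Therefore

$$\int_Q(x-m_i)^2=\int_Q(x-m)^2+\int_Q(t-m_i)^2-\frac{g^3}{12}.$$

Since $\ddot x=\kappa^2(x-m)$, integration by parts gives

$$\frac1q\int_Q\dot x^2+\frac N{\nu^2}\int_Q(x-m)^2=\frac gq\,\eta\coth\eta=\frac gq+\frac{Ng^3-G(g)}{12\nu^2}.$$

Sum these identities, using $\int_{I_i}(t-m_i)^2=L_i^3/12$. Because $\|\Pi_i\|\le1$ and $r_i\ge r$,

$$J\le\frac1q\int_0^T\dot x^2+\frac1{\nu^2}\sum_i\int_{I_i}(x-m_i)^2=\frac Tq+\frac1{12\nu^2}\sum_i\big(L_i^3-G(g_i)\big).\tag{16}$$

By (10) and (11), the last sum is at most $(N\tau^2-G(h)/h)T$. Hence

$$J\le\frac Tq\Big(1+\frac{N^2a^2}3-\frac{a^2\gamma(h)}3\Big)=\frac T{D_*}.$$

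The test pairs are uniformly bounded, since $\|\dot\xi\|_2^2\le qT/D_*$ and $|\zeta_i|\le T$. Lemma 1 gives $R_T\ge D_*T$.

*Attainment.* Construct $x$ by (15) for the staggered signal on the whole real line. Then $x$ is continuously differentiable, and $x-t$ is $h$-periodic with mean zero. Consequently

$$f_i(t)=-\nu^{-2}\int_{t_i^a}^t(x-m_i),\qquad t\in I_i,$$

vanishes at both ends of $I_i$. Extend it by zero.

The midpoints of the $N$ intervals covering a cell average to the midpoint of that cell. Thus $\ddot x/q+\sum_i\dot f_i=0$, and

$$\dot x/q+\sum_if_i=\Phi$$

for a constant $\Phi$. Multiply by $\dot x$, average over a period, and integrate by parts to obtain

$$\Phi=\frac1h\Big(\frac1q\int_0^h\dot x^2+\frac1{\nu^2}\int_{I_0}(x-m_0)^2\Big).$$

The calculation leading to (16), now with $L_i=\tau$ and $g_i=h$, shows that $\Phi=1/D_*$.

Take $F_i=f_ie/\Phi$ for the intervals contained in $[0,T)$, and $F_i=0$ for the others. On $[\tau,T-\tau]$, one has $e-\sum_iF_i=\dot xe/(q\Phi)$. Formula (9) then gives $R_T=\Phi^{-2}\cdot\Phi T+O(1)=D_*T+O(1)$. ∎

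The inequality $a\coth a\le1+a^2/3$ converts Theorem 1 into a necessary dwell-time condition.

**Corollary 1.** *Under Assumptions 1–3, a strategy can achieve $R_T\le\Delta^2$ only if*

$$\tau^2\ge\frac{12\nu^2}N\Big(\frac T{\Delta^2}-\frac1q\Big).$$

Thus, when the target $\Delta^2$ is at most half the dead-reckoning risk $qT$, the dwell time must be at least $\nu\sqrt{6T/N}/\Delta$. The logarithmic dependence on accuracy in [1] cannot be extended to this model by any choice of observer.

**Remark 2.** Suppose that all $N$ features are replaced together every $\tau$ seconds, and that $T$ is a multiple of $\tau$. Then (16) gives $R_T\ge qT\tanh(Na)/(Na)$. For $N\ge2$, the ratio of this bound to $D_*T$ is unbounded as $a\to\infty$. Two signals with identical dwell times can therefore differ in drift by an arbitrarily large factor.

The next section considers a deputy that must travel around a closed path.

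## V. Drift Along Closed Inspection Paths

Let $p_0$ be a $C^2$ path with period $2\pi/\omega$ and velocity $v=\dot p_0$, where $|v|\le v_{\max}$. Let $\mu$ be the variance of $e\cdot p_0$ over one period, and suppose that $\mu>0$. A strategy *follows* $p_0$ if $\|\bar p-p_0\|_\infty\to0$ as $\varepsilon\to0$, uniformly over measurement records. Define

$$K=\frac{(N-N^{-3})\,\tau^4}{720\,\nu^2}.$$

**Theorem 2.** *Let $N\ge2$ and let Assumptions 1–3 hold. There are $C,\tau_0>0$, depending only on $p_0$, $e$, and $N$, such that the following hold for $\tau\le\tau_0$.*

*(a) In every scene, every strategy that follows $p_0$ satisfies*

$$\liminf_{T\to\infty}\frac{R_T}T\ge(1-C\omega\tau)\,\frac{\mu\omega^2/v_{\max}^2}{1/q+\omega^2K}.\tag{17}$$

*(b) Let $p_0$ be a circle of radius at most $r$, traversed at angular rate $\omega$, and let $e$ lie in its plane. Place the nominal features on its axis, at distances from the circle between $r$ and $(1+\omega\tau)r$. With $\bar p=p_0$ and the staggered signal, an observer of the form (8) satisfies*

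$$\limsup_{T\to\infty}\frac{R_T}T\le\frac{1+C\omega\tau}{1/q+2\omega^2K}.\tag{18}$$

For the circle, $\mu\omega^2/v_{\max}^2=1/2$. Hence, as $\omega\tau\to0$ and $q\omega^2K\to\infty$, the least in-plane drift rate over all scenes and strategies is asymptotic to

$$\boxed{\frac{360\,\nu^2}{(N-N^{-3})\,\omega^2\tau^4}.}\tag{19}$$

*Proof of (a).* Assume $\omega\tau\le1/2$. Constants in $O(\tau^l)$ depend only on $p_0$, $e$, and $N$. Terms written $O(1)$ are bounded independently of $T$, the scene, and the signal.

The test pair describes a scale error that oscillates once per lap. Let $s$ be the periodic function of mean zero such that $-\dot s$ equals $e\cdot p_0$ minus its mean. Put

$$\xi_0(t)=\int_0^tsv,\qquad k=\dot s\,v.$$

Integration by parts and Wirtinger's inequality give

$$e\cdot\xi_0(T)=\mu T+O(1),\quad\int_0^T\dot s^2=\mu T+O(1),\quad\int_0^Ts^2\le\frac{\mu T}{\omega^2}+O(1).\tag{20}$$

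Complete the realized signal as in (10). For an interval $I$ with midpoint $m$, define

$$P_I(t)=\tfrac12(t-m)^2-\tfrac1{24}|I|^2.$$

This polynomial is orthogonal on $I$ to all affine functions, and $\int_IP_I^2=|I|^5/720$. For $t\in I_i$,

$$\int_{m_i}^t(s-s(m_i))v=\tfrac12k(t)(t-m_i)^2+O(\tau^3).$$

With $o_i=\xi_0(m_i)-s(m_i)p_0(m_i)+k(m_i)L_i^2/24$, it follows that

$$\xi_0-o_i-s(m_i)p_0=kP_{I_i}+O(\tau^3)\quad\text{on }I_i.\tag{21}$$

Choose $\zeta_i=o_i+s(m_i)\bar z_i$ for the real tracked features. Since $\Pi_i\bar z_i=\Pi_i\bar p$, every $\xi$ satisfies

$$|\Pi_i(\xi-\zeta_i)|\le|\xi-o_i-s(m_i)p_0|+o(1)\quad\text{as }\varepsilon\to0.\tag{22}$$

Next, a part of the residual (21) that is common to all tracked features is removed. On each cell $Q$, let $\varphi=\chi_QP_Q$. The cutoff $\chi_Q$ equals one except on two end pieces of length $\omega\tau|Q|$, where it falls linearly to zero. Then

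$$\varphi=O(\tau^2),\qquad\int_Q\dot\varphi^2=O(\tau)|Q|,\qquad\int_Q|\varphi-P_Q|=O(\tau^3)|Q|.\tag{23}$$

Take $\xi=\xi_0-k\varphi$, which agrees with $\xi_0$ at $0$ and $T$. Integrating the cross term by parts gives

$$\int_0^T|\dot\xi|^2=\int_0^Ts^2|v|^2+O(\tau)T.\tag{24}$$

If $I_i$ covers $Q$, then $P_{I_i}-P_Q$ is affine and hence orthogonal to $P_Q$ on $Q$. Thus

$$\sum_{i:\,I_i\supset Q}\int_Q(P_{I_i}-P_Q)^2=\sum_{i:\,I_i\supset Q}\int_QP_{I_i}^2-\frac{N|Q|^5}{720}.$$

The weight $|k|^2$ varies by $O(\tau)$ on each interval. By (21)–(23), the camera term of (5), multiplied by $\nu^2$, is therefore at most

$$\frac1{720}\sum_i|k(t_i^a)|^2(L_i^5-Ng_i^5)+O(\tau^5)T+o(1).$$

Apply (12), and then use the Riemann sums

$$\sum_i|k(t_i^a)|^2L_i=N\int_0^T|k|^2+O(\tau)T,\qquad\sum_i|k(t_i^a)|^2g_i=\int_0^T|k|^2+O(\tau)T.$$

The camera term is then at most $K\big(\int_0^T|k|^2+O(\tau)T\big)+o(1)$. Together with (20) and (24), this yields

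$$J\le(1+O(\tau))\,v_{\max}^2\,\mu T\Big(\frac1{q\omega^2}+K\Big)+O(1)+o(1).$$

For a fixed horizon and scene, the test pairs are uniformly bounded, and $e\cdot\xi(T)$ does not depend on the signal. Lemma 1 and (20) prove (17). ∎

*Proof of (b).* Identify the plane of the circle with $\mathbb C$, with imaginary unit $\mathrm j$. Choose the identification so that $e$ corresponds to $1$ and the unit tangent is $\exp(\mathrm j\vartheta(t))$, where $\dot\vartheta=\omega$. The tangent is orthogonal to every nominal line of sight.

In the complex space $L^2(-\tau/2,\tau/2)$, let $\Psi$ be the component of the function $y\mapsto y$ orthogonal to all $h$-periodic functions and to $\exp(2\mathrm j\omega y)$. For the staggered signal on $\mathbb R$, define on $I_i$

$$\psi_i(t)=\operatorname{Re}\big[\exp(-\mathrm j\vartheta(t))\Psi(t-m_i)\big],\qquad f_i(t)=-\int_{t_i^a}^t\psi_i\exp(\mathrm j\vartheta),$$

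and extend both by zero. The identity

$$2\psi_i\exp(\mathrm j\vartheta)=\Psi(t-m_i)+\overline{\Psi(t-m_i)}\exp(2\mathrm j\vartheta)$$

and the orthogonality conditions show that $f_i$ vanishes at both ends of $I_i$. Orthogonality to the periodic functions gives $\sum_i\Psi(t-m_i)=0$, where the sum is over the tracked features. Hence $\sum_if_i$ is a constant $\Phi$.

Since $\int y\Psi=\|\Psi\|^2$, each of the quantities

$$\int f_i=\int(t-m_i)\psi_i\exp(\mathrm j\vartheta)\qquad\text{and}\qquad\int\psi_i^2$$

equals $\|\Psi\|^2/2$ plus fixed multiples of $\exp(\pm2\mathrm j\vartheta(m_i))$. These oscillating terms have bounded partial sums, because $0<\omega h<\pi$. Therefore

$$\Phi=\frac{\|\Psi\|^2}{2h},\qquad\sum_{I_i\subset[0,T)}\int\psi_i^2=\Phi T+O(1).$$

To evaluate $\Phi$, let $\mathcal P$ be the projection onto the orthogonal complement of the $h$-periodic functions. The functions $\mathcal Py$ and $\mathcal Py^2$ are odd and even, respectively, so they are orthogonal. At offset $x$ from the center of a cell, the periodic parts of $y$ and $y^2-\tau^2/12$ are $x$ and $x^2-h^2/12$. It follows that

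$$\|\mathcal Py\|^2=\frac{\tau^3(1-N^{-2})}{12},\qquad\|\mathcal Py^2\|^2=\frac{\tau^5(1-N^{-4})}{180}.$$

The norm $\|\Psi\|$ is the distance from $\mathcal Py$ to the complex line spanned by

$$\mathcal P\,\frac{\exp(2\mathrm j\omega y)-1}{2\mathrm j\omega}=\mathcal Py+\mathrm j\omega\mathcal Py^2+O_{L^2}(\omega^2\tau^{7/2}).$$

Thus $\|\Psi\|=\omega\|\mathcal Py^2\|(1+O(\omega\tau))$, and $\Phi=2\omega^2K\nu^2(1+O(\omega\tau))$.

Finally, take $F_i=\lambda f_i/\Phi$ for the intervals contained in $[0,T)$, and $F_i=0$ otherwise. By (9),

$$R_T\le\Big[q(1-\lambda)^2+\frac{\lambda^2(1+\omega\tau)^2\nu^2}\Phi\Big]T+O(1).$$

Minimizing over $\lambda\in[0,1]$ proves (18). ∎

Bounded dwell times thus always lead to unbounded risk. The next section finds how fast they must grow to prevent it.

## VI. A Necessary and Sufficient Dwell-Time Condition

Drop Assumption 2. Fix in advance a signal on $[0,\infty)$ that consists of bounded intervals, finitely many of which meet any bounded set. At horizon $T$, its restriction to $[0,T)$ is used. Define

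$$d_i(t)=\operatorname{dist}(t,\mathbb R\setminus I_i),\qquad W=\sum_id_i^2,\qquad M(T)=\int_0^T\frac{dt}{1/q+W(t)/\nu^2}.$$

**Theorem 3.** *Under Assumptions 1 and 3, every strategy that uses this signal has $R_T\ge M(T)/4$ in every scene. In a station-keeping scene, an observer of the form (8) has*

$$R_T\le(4N+1)\big(M(T)+\pi\nu\sqrt q/2\big).$$

*Consequently, the condition*

$$\int_0^\infty\frac{dt}{1/q+W(t)/\nu^2}<\infty\tag{25}$$

*is necessary for $\sup_TR_T<\infty$ in every scene, and sufficient in a station-keeping scene.*

*Proof.* Put $x(t)=M(\min(t,T))$, $\xi=xe$, and $\zeta_i=x(m_i)e$, where $m_i$ is the midpoint of the unrestricted interval. For $f=x-x(m_i)$,

$$\int_{t_i^a}^{m_i}f^2=-2\int_{t_i^a}^{m_i}(t-t_i^a)f\dot f.$$

The Cauchy–Schwarz inequality, applied here and on the other half of $I_i$, gives Hardy's inequality $\int_{I_i}f^2\le4\int d_i^2\dot x^2$. Hence

$$J\le\int_0^T(1/q+4W/\nu^2)\dot x^2\le4M(T).$$

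Lemma 1 with $X=M(T)$ gives the lower bound.

For the upper bound, put $\tilde d_i=\min(d_i,T-t)$ on $[0,T]$, $\tilde W=\sum_i\tilde d_i^2$, and $\rho=\nu/\sqrt q$. Consider the unit vector

$$y=\frac{(\rho,\tilde d_1,\tilde d_2,\dots)}{\sqrt{\rho^2+\tilde W}}.$$

The functions $F_i=y_i^2e$, $i\ge1$, satisfy the hypotheses of Lemma 2, and $e-\sum_iF_i=y_0^2e$. Each $\tilde d_i$ is 1-Lipschitz, and at most $N$ of them are nonzero at a time. Almost everywhere, therefore,

$$qy_0^4\le\frac{\nu^2}{\rho^2+\tilde W},\qquad\sum_i|\dot F_i|^2\le4|\dot y|^2\le\frac{4N}{\rho^2+\tilde W}.$$

By (9), $R_T\le(4N+1)\int_0^T\nu^2(\rho^2+\tilde W)^{-1}dt$. Since $\tilde W\ge\min(W,(T-t)^2)$, this integral is at most $M(T)+\pi\nu^2/(2\rho)$. ∎

**Remark 3.** The critical growth exponent is $1/2$. If the features tracked at time $t$ have dwell times $O(\sqrt t)$, then $W=O(t)$ and (25) fails. For $N\ge2$ and $1/2<\beta<1$, take $t_i=i^{1/(1-\beta)}$ and $I_i=[t_i,t_{i+2})$. The dwell times are then of order $t^\beta$, and $W$ is of order $t^{2\beta}$, so (25) holds.

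## VII. Results and Discussion

The following values are evaluations of the formulas above for $N=5$, the number of features used at a time in [1].

At $a=3$, Theorem 1 gives $D_*\approx q/75$. By Remark 2, replacing the five features together gives a rate of at least about $q/15$. In this case the timing of the switches alone is worth a factor of five.

Now suppose that the velocity sensor is weak, in the sense that $q\to\infty$. Then $D_*\to12N\nu^2/((N^2-1)\tau^2)$, and the rate (19) exceeds this value by the factor

$$\frac{30N^2}{(N^2+1)(\omega\tau)^2}.$$

A deputy that follows the Sun around the chief has $\omega=n=0.001027$ rad/s. With $\tau=50$ s, the leading-order factor is about $1.1\times10^4$. At the same feature distance and dwell time, circling then produces roughly one hundred times the root-mean-square error of station keeping.

## VIII. Conclusion

This paper determined the limits of daisy-chained localization with small velocity and bearing noise and no loop closure. The least drift rate over all observers, controllers, scenes, and switching laws is (14), and evenly staggered replacement attains it. On a circular inspection path with short dwell times and a dominant camera, the least in-plane rate is asymptotic to (19). For prescribed signals, bounded risk requires (25), so dwell times of order $\sqrt t$ or less are insufficient.

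The matching observers are local in the sense of Assumption 3 and are analyzed in specific scenes. When the velocity sensor dominates, the leading terms of (17) and (18) differ by a factor of up to two. Closing that gap, and finding the sharp constants for a given satellite shape or an uncertain attitude, remain open.
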